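\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\def \R {\mathbb{R}}
\def \Rd {\mathbb{R}^d}
\def \id {\mathrm{id}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}[section]
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Short Proof of the F-divergence Invariance of the Multivariate Feedback Particle Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo showed that a control input of the feedback particle filter which minimizes an f-divergence satisfies an equation not involving $f$. We give a short proof of this theorem, for a positive $C^1$ prior and a positive continuous likelihood. If the controlled particles miss the posterior, then sliding a little mass along one line segment lowers the divergence. Hence the minimizers of finite cost are exactly the admissible inputs that carry the prior to the posterior. For smooth inputs and likelihoods, Luo's equation is the logarithmic derivative of this identity. The proof covers every convex $f$ that is not affine near $1$, including total variation, and this restriction is necessary. For a scalar observation with Gaussian noise and smooth, suitably integrable data, one change of variables then gives the equations for the gain and the drift. We also discuss their solvability under a mean-zero Poincar\'e inequality, where a square-integrable drift needs an extra hypothesis.
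\end{abstract}

\section{Introduction}

The task of nonlinear filtering is to compute the conditional law of a hidden state $X_t\in\Rd$ from noisy observations $Z_t$. The standard model is
\begin{align*}
dX_t&=a(X_t)dt+\sigma_BdB_t,\\
dZ_t&=h(X_t)dt+dW_t,
\end{align*}
with independent Wiener processes $B$ and $W$. The conditional density obeys the Kushner-Stratonovich equation \cite{K}, which is costly to solve in high dimension, so one often approximates it by particles. The feedback particle filter (FPF) of Yang, Mehta and Meyn \cite{YMM}, developed for the multivariate case in \cite{YLMM}, steers each particle by a control input:
\begin{equation*}
dX^i_t=a(X^i_t)dt+\sigma_BdB^i_t+K(X^i_t,t)dZ_t+u(X^i_t,t)dt.
\end{equation*}
The gain $K$ and the drift $u$ were first found by minimizing a Kullback-Leibler (K-L) divergence. See \cite{TM} for a survey.

The main theorem of Luo \cite[Section III.A]{L} says that any other f-divergence leads to the same equation for the control input. Its proof writes out a matrix Euler-Lagrange equation and removes one term by the Piola identity for cofactors, which is established by induction on the dimension. It then cancels a factor $f''$. The invariance reappears, in terms of transport maps, in \cite{ML}; we have not compared our proof with the one there.

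Two other routes follow from known ideas. The first is to perturb the particles by a near-identity map, as in \cite{JKO} and, for filtering, \cite{LMMR}. The closest result is the first variation formula for f-divergences of Gao et al.\ \cite[Theorem 1]{G}. It differentiates the Jacobian of an inverse map and integrates by parts, and to conclude one must again cancel $f''$. So it misses total variation, one of the examples named in \cite{L}. The second route is Jensen's inequality, by which a map carrying the prior to the posterior, as in \cite{EM}, minimizes every divergence. This identifies the minimizers only after an \emph{admissible} map of that kind has been constructed, which is a question of global regularity and integrability.

In section III.A we prove the theorem with no Euler-Lagrange equation, no Piola identity, no $f''$ and no existence theorem. We move the particles in one fixed direction \emph{before} the control acts. The perturbation is then computed by the product rule in one variable, and convexity enters through a comparison of two slopes. Variation by composition is classical, and so is prescribing a change of density through a divergence \cite{Mo}. Our contribution is to combine them in this way.

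In section III.B we derive the equations for $K$ and $u$, for a scalar observation and smooth data as in \cite{L}. The argument replaces the long computation in \cite[Section III.B and Appendix B]{L}. Section IV concerns the separate well-posedness statements of \cite{L}. These need correction, and we prove them only in a corrected form.

\section{Preliminaries}

Fix one sampling time $t_n$ and the observation $Y_{t_n}$, of any dimension. Write $p=p_n^-$ for the particle density before the update and $\ell=p_{Y|X}(Y_{t_n}|\cdot)$ for the likelihood. Bayes' rule gives the posterior
\[
q=\frac{p\,\ell}{\int p\,\ell\,dx}.
\]
Throughout, $p>0$ is $C^1$, $\ell>0$ is continuous, and $\int p\,\ell\,dx<\infty$. (In \cite{L} both $p$ and $\ell$ are differentiated and used as divisors.) We write $D$ for the Jacobian matrix, $\partial_e=e\cdot\nabla$, $\langle\psi\rangle=\int\psi p\,dx$ and $\hat h=\langle h\rangle$. The spaces $L^j(p)$ and $H^k(p)$ are taken with respect to $p\,dx$. We fix $\chi\in C_c^\infty(\Rd)$ with $0\le\chi\le1$ and $\chi=1$ near $0$, and put $\chi_R(x)=\chi(x/R)$.

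\begin{definition}[Admissible input]\label{def}
An input $v=K\Delta z+u\Delta t$ is admissible if $K\in H^l(p)$ with $l\ge\lfloor d/2\rfloor+1$, $u\in L^2(p)$, and $T=\id+v$ is a $C^1$ diffeomorphism of $\Rd$.
\end{definition}

Here $\Delta t>0$ and $\Delta z$ are the given time and observation increments. This is the class of \cite{L}, where invertibility of $DT$ is stated and bijectivity of $T$ is implicit in the change of variables; see also Remark \ref{rm-scope}. Adding a continuous compactly supported field to $v$ preserves the integrability conditions, since it can be absorbed in $u$.

After the update the particles have the density $p_n$ given by $p_n(T)|\det DT|=p$. Let
\begin{equation}\label{eqn-r}
r(x)=q(T(x))\,|\det DT(x)|.
\end{equation}
This is a positive continuous probability density, and $p_n=q$ if and only if $p=r$.

Let $f:(0,\infty)\to\R$ be convex with $f(1)=0$, and put $g(s)=sf(1/s)$. The function $g$ is also convex, and it is affine near $1$ if and only if $f$ is. Substituting $y=T(x)$, the cost $D_f(q\|p_n)$ of the input $v$ becomes
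\begin{equation}\label{eqn-J}
J_f(v)=\int p_n f\Big(\frac q{p_n}\Big)dy=\int r\,g\Big(\frac pr\Big)dx.
\end{equation}
The divergence in the opposite order is $D_f(p_n\|q)=J_g(v)$. Both orders are therefore treated at once, including the K-L cost of \cite{YMM}.

\section{Multivariate feedback particle filter}

\subsection{Invariance of the control input}

We first show that, to first order, one may add to $p$ in \eqref{eqn-J} any directional derivative of a test function.

\begin{proposition}\label{prop}
Let $v$ be admissible with $J_f(v)<\infty$, let $e\in\Rd\setminus\{0\}$ and let $\eta\in C_c^\infty(\Rd)$. For small $\tau>0$ there are admissible inputs $v_\tau$ with
\begin{equation}\label{eqn-var}
J_f(v_\tau)=\int r\,g\Big(\frac{p+\tau\partial_e\eta}{r}\Big)dx+o(\tau).
\end{equation}
\end{proposition}
\begin{IEEEproof}
Put $w=\eta/p$ and $S_\tau(x)=x+\tau w(x)e$. For small $\tau$ we have $\det DS_\tau=1+\tau\partial_ew>0$, and $S_\tau$ maps each line parallel to $e$ increasingly onto itself. So $S_\tau$ is a $C^1$ diffeomorphism, equal to the identity off $\operatorname{supp}\eta$, and $v_\tau=T\circ S_\tau^{-1}-\id$ is admissible.

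By the chain rule, the density \eqref{eqn-r} for $v_\tau$ satisfies $r_\tau(S_\tau)\det DS_\tau=r$. Changing variables by $S_\tau$ in \eqref{eqn-J} gives $J_f(v_\tau)=\int r\,g(p_\tau/r)dx$, where
\[
p_\tau=p(x+\tau we)(1+\tau\partial_ew)=p+\tau\partial_e(pw)+o(\tau).
\]
The error is uniform and vanishes off the compact set $\operatorname{supp}\eta$. Since $pw=\eta$ and $g$ is locally Lipschitz, \eqref{eqn-var} follows.
\end{IEEEproof}

\begin{theorem}\label{thm-main}
Suppose that $f$ is not affine on any neighborhood of $1$. An admissible input $v$ with $J_f(v)<\infty$ minimizes $J_f$ if and only if
\begin{equation}\label{eqn-exact}
q(x+v)\,|\det(I+Dv)|=p(x)\quad\text{on }\Rd.
\end{equation}
In particular, the set of minimizers of finite cost does not depend on $f$. If $v\in C^2$ and $\ell\in C^1$, then \eqref{eqn-exact} is equivalent to the equation of \cite{L}:
\begin{align}\label{eqn-Luo}\notag
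0={}&p(x)\,\partial_i\big[(p\ell)(x+v)\big]\\\notag
&+p(x)\,(p\ell)(x+v)\operatorname{tr}\big[(I+Dv)^{-1}\partial_iDv\big]\\
&-(p\ell)(x+v)\,\partial_ip(x),\qquad i=1,\dots,d.
\end{align}
\end{theorem}
\begin{IEEEproof}
Equation \eqref{eqn-exact} says that $r=p$. In that case $J_f(v)=0$, which is the least possible value by Jensen's inequality.

Suppose that $r\ne p$. Both have integral $1$, so there are points $x_\pm$ and numbers $s_\pm$ with
\[
\frac pr(x_-)<s_-<1<s_+<\frac pr(x_+).
\]
Let $\kappa_\pm$ be the right derivatives of $g$ at $s_\pm$. Then $\kappa_-<\kappa_+$, because $g$ is not affine on $[s_-,s_+]$. Take a smooth bump $\beta\ge0$ of integral $1$, and set $\beta_\pm(x)=\beta(x-x_\pm)$. Choose its support so close to $0$ that $p/r<s_-$ on $\operatorname{supp}\beta_-$ and $p/r>s_+$ on $\operatorname{supp}\beta_+$. Apply Proposition \ref{prop} with
\[
e=x_+-x_-,\qquad \eta(x)=\int_0^1\beta(x-x_--\theta e)\,d\theta,
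\]
so that $\partial_e\eta=\beta_--\beta_+$. The chords of $g$ to the left of $s_-$ have slope at most $\kappa_-$, and those to the right of $s_+$ have slope at least $\kappa_+$. Hence, for small $\tau>0$,
\begin{align*}
J_f(v_\tau)-J_f(v)&\le\tau\int(\kappa_-\beta_--\kappa_+\beta_+)dx+o(\tau)\\
&=\tau(\kappa_--\kappa_+)+o(\tau)<0.
\end{align*}
So $v$ is not a minimizer.

Finally, since $\partial_i\log|\det A|=\operatorname{tr}(A^{-1}\partial_iA)$, the right-hand side of \eqref{eqn-Luo} equals
\begin{equation}\label{eqn-log}
p(x)\,(p\ell)(x+v)\,\partial_i\log(r/p).
\end{equation}
Thus \eqref{eqn-Luo} says that $r/p$ is constant, and the constant must be $1$.
\end{IEEEproof}

\begin{remark}
The hypothesis on $f$ cannot be dropped. Suppose $f$ is affine near $1$, $p$ is smooth and $\ell$ is constant. For small $\tau$, the input $\tau(\eta/p)e$ makes $p/r$ uniformly close to $1$, so its cost is $0$. Yet $r\ne p$ if $\partial_e\eta\not\equiv0$, and then \eqref{eqn-Luo} fails.
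\end{remark}

\begin{remark}\label{rm-scope}
The proof also covers the following variants.
\begin{enumerate}
\item The inputs $v_\tau$ tend to $v$ in $C^1$, and the cost drops linearly in $\tau$. So \eqref{eqn-exact} holds for local minimizers and, with smooth data, for stationary points.
\item Suppose only that $DT$ is invertible everywhere, and define the cost by the last integral in \eqref{eqn-J}, assumed finite. If $f$ is strictly convex, as it is when $f''$ can be cancelled, any two distinct values of $p/r$ give $\kappa_-<\kappa_+$. A minimizer therefore has $p/r$ constant, which again gives \eqref{eqn-Luo}.
\item No derivative of $\ell$ is used for \eqref{eqn-exact}. For Laplace noise, say, a $C^2$ minimizer satisfies \eqref{eqn-Luo} wherever $\ell\circ T$ is differentiable.
\end{enumerate}
\end{remark}

\subsection{Gain, drift and consistency}

Now let the observation be scalar, with Gaussian noise of variance $1/\Delta t$, and let $\Delta z=Y_{t_n}\Delta t$. Up to a constant factor, $\ell=\exp(h\Delta z-\frac12h^2\Delta t)$. In \cite{YMM,L} the pair $(K,u)$ is determined by inserting $v=K\Delta z+u\Delta t$ into the optimality equation and cancelling the terms of order $\Delta z$ and $\Delta t$, under the rule $(\Delta z)^2=\Delta t$. In other words, one requires that
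\begin{equation}\label{eqn-order}
\begin{gathered}
\text{for }v=\varepsilon K+\varepsilon^2u\text{ and }\ell=\ell_\varepsilon:=\exp(\varepsilon h-\tfrac12\varepsilon^2h^2),\\
\text{\eqref{eqn-Luo} holds at each point up to an error }o(\varepsilon^2).
\end{gathered}
\end{equation}
We expand a test function instead of the equation. A different small-time expansion, of a Kantorovich dual problem, leads to the FPF in \cite{TH}.

\begin{theorem}\label{thm-Ku}
Let $p\in C^3$ and $h,K,u\in C^2$, with $h,u\in L^1(p)$ and $K\in L^2(p)$. If \eqref{eqn-order} holds, then
\begin{align}
\nabla\cdot(pK)&=-(h-\hat h)p,\label{eqn-K}\\
\nabla\cdot(pu)&=(h-\hat h)\hat hp+\frac12\sum_{i,j=1}^d\partial_i\partial_j(pK_iK_j).\label{eqn-u}
\end{align}
\end{theorem}
\begin{IEEEproof}
Let $T_\varepsilon=\id+\varepsilon K+\varepsilon^2u$. By Taylor's theorem,
\[
\xi_\varepsilon:=\frac{(p\ell_\varepsilon)(T_\varepsilon)\det DT_\varepsilon}{p}=1+c_1\varepsilon+c_2\varepsilon^2+o(\varepsilon^2)
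\]
in $C^1$ on compact sets, for some functions $c_1,c_2$. We do not need to compute them. By \eqref{eqn-log}, condition \eqref{eqn-order} says that $\nabla\xi_\varepsilon=o(\varepsilon^2)$, so $c_1$ and $c_2$ are constants.

Let $\psi\in C_c^\infty(\Rd)$, and let $U$ be an open ball containing its support. For small $\varepsilon$, the map $T_\varepsilon$ is $C^1$-close to the identity on $\overline U$. It is thus a diffeomorphism of $U$ onto a set containing $\operatorname{supp}\psi$, and
\[
\int_U\psi(T_\varepsilon)\,\xi_\varepsilon\,p\,dx=\langle\psi\ell_\varepsilon\rangle .
\]
Since $\ell_\varepsilon=1+\varepsilon h+O(\varepsilon^3)$ on $U$, the coefficients of $\varepsilon$ and $\varepsilon^2$ give
\begin{gather*}
\langle K\cdot\nabla\psi\rangle+c_1\langle\psi\rangle=\langle h\psi\rangle,\\
\langle u\cdot\nabla\psi+\tfrac12K\cdot(\nabla^2\psi)K\rangle+c_1\langle K\cdot\nabla\psi\rangle+c_2\langle\psi\rangle=0.
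\end{gather*}
Take $\psi=\chi_R$ and let $R\to\infty$. The terms containing derivatives of $\psi$ tend to $0$, so $c_1=\hat h$ and $c_2=0$. The first identity is now the weak form of \eqref{eqn-K}. Inserting it in the second gives the weak form of \eqref{eqn-u}.
\end{IEEEproof}

Consistency follows by the substitution used in \cite{YMM,L}. Let $\mathcal L^*$ be the forward operator of the state process. The particle density obeys the forward equation \cite{YMM}
\begin{align}\label{eqn-KFE}\notag
dp={}&\mathcal L^*p\,dt-\nabla\cdot(pK)dZ_t-\nabla\cdot(pu)dt\\
&+\frac12\sum_{i,j=1}^d\partial_i\partial_j(pK_iK_j)dt,
\end{align}
and the conditional density $p^*$ of the state obeys \cite{K}
\begin{equation}\label{eqn-KS}
dp^*=\mathcal L^*p^*dt+(h-\hat h^*)(dZ_t-\hat h^*dt)p^*,
\end{equation}
where $\hat h^*=\int hp^*dx$.

\begin{theorem}[Consistency]
If $p$ solves \eqref{eqn-KFE}, and \eqref{eqn-K}, \eqref{eqn-u} hold at all times, then $p$ solves \eqref{eqn-KS}. Hence $p=p^*$, provided the initial densities agree and both lie in a uniqueness class for \eqref{eqn-KS}.
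\end{theorem}
\begin{IEEEproof}
By \eqref{eqn-K} and \eqref{eqn-u}, the last three terms of \eqref{eqn-KFE} add up to $(h-\hat h)p\,dZ_t-(h-\hat h)\hat hp\,dt$.
\end{IEEEproof}

\section{Existence and uniqueness of the control input}

Nothing above depends on this section. Assumption (As-2) of \cite{L} asks that $\langle\phi^2\rangle\le C\langle|\nabla\phi|^2\rangle$ for all $\phi\in H^1(p)$ vanishing at infinity. No probability density satisfies this: for $\phi=\chi_R$, the left side tends to $1$ and the right side to $0$. We use instead the usual mean-zero form \cite{LMMR,YLMM}. Let $\mathcal H=\{\phi\in H^1(p):\langle\phi\rangle=0\}$, and assume, for some integer $k\ge0$, that
\begin{enumerate}
\item[(A1)] $h\in H^k(p)$;
\item[(A2)] $\langle\phi^2\rangle\le C\langle|\nabla\phi|^2\rangle$ for all $\phi\in\mathcal H$;
\item[(A3)] the derivatives of $\log p$ of orders $2,\dots,k+1$ are bounded.
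\end{enumerate}
Equations are understood in the sense of distributions. By cutting off and mollifying, $C_c^\infty$ is dense in $H^1(p)$. By (A2), $\mathcal H$ is a Hilbert space with inner product $\langle\nabla\phi\cdot\nabla\psi\rangle$.

\subsection{The gain}

The next proof is a condensed form of the energy argument in \cite{YLMM,L}.

\begin{theorem}\label{thm-gain}
Under (A1)--(A3), there is exactly one $\phi\in\mathcal H$ such that $K=\nabla\phi$ solves \eqref{eqn-K}. Moreover, $\phi\in H^{k+1}(p)$.
\end{theorem}
\begin{IEEEproof}
The equation reads $\langle\nabla\phi\cdot\nabla\psi\rangle=\langle(h-\hat h)\psi\rangle$, and it is trivial for constant $\psi$. The Riesz theorem in $\mathcal H$ gives existence and uniqueness.

Put $\Delta_p=\Delta+\nabla\log p\cdot\nabla$, so that $-\Delta_p\phi=h-\hat h$. Recall that $y\in H^1_{\rm loc}$ and $\Delta y\in H^j_{\rm loc}$ imply $y\in H^{j+2}_{\rm loc}$ \cite[Section 6.3.1]{E}. Applied repeatedly, this gives $\phi\in H^{k+2}_{\rm loc}$.

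Suppose $\phi\in H^j(p)$ with $1\le j\le k$, and let $y=\partial^\alpha\phi$ with $|\alpha|=j$. By Leibniz' rule, (A1) and (A3),
\[
-\Delta_py=\partial^\alpha h+\sum_{0\ne\gamma\le\alpha}\binom\alpha\gamma\nabla\partial^\gamma\log p\cdot\nabla\partial^{\alpha-\gamma}\phi
\]
lies in $L^2(p)$. Integration by parts gives
\[
\langle|\nabla(\chi_Ry)|^2\rangle=-\langle\chi_R^2\,y\,\Delta_py\rangle+\langle y^2|\nabla\chi_R|^2\rangle ,
\]
which stays bounded as $R\to\infty$. By Fatou's lemma $\nabla y\in L^2(p)$. Thus $\phi\in H^{j+1}(p)$, and we conclude by induction.
\end{IEEEproof}

\subsection{The drift}

\begin{theorem}\label{thm-drift}
Assume (A1)--(A3) with $k\ge1$, and let $K$ be as in Theorem \ref{thm-gain}. Then the drift of \cite{YMM,YLMM},
\[
u_*=-\tfrac12(h+\hat h)K+\tfrac12(DK)K,
\]
solves \eqref{eqn-u}. If in addition $u_*\in L^2(p)$, there is exactly one $\varphi\in\mathcal H$ such that $\nabla\varphi$ solves \eqref{eqn-u}.
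\end{theorem}
\begin{IEEEproof}
By the product rule and \eqref{eqn-K},
\begin{align*}
\sum_j\partial_j(pK_jK)&=p(DK)K-(h-\hat h)pK\\
&=2p(u_*+\hat hK).
\end{align*}
Taking the divergence and using \eqref{eqn-K} again gives \eqref{eqn-u} for $u_*$. So $\nabla\varphi$ solves \eqref{eqn-u} if and only if $\langle\nabla\varphi\cdot\nabla\psi\rangle=\langle u_*\cdot\nabla\psi\rangle$ for all test functions $\psi$, and the Riesz theorem applies.
\end{IEEEproof}

\begin{remark}
The hypothesis $u_*\in L^2(p)$ cannot be omitted. Let $p$ be the standard Gaussian on $\R$ and $h=\frac23x\exp(x^2/6)$. Then (A1)--(A3) hold for every $k$, and
\[
K=\exp(x^2/6),\qquad u_*=-\tfrac16x\exp(x^2/3)\notin L^2(p).
\]
Every solution of \eqref{eqn-u} has the form $u_*+C/p$. Its odd part is $u_*$, so no solution lies in $L^2(p)$. In \cite{L} square integrability is deduced from a weighted Sobolev embedding, which fails here: $K$ lies in every $H^k(p)$ but not in $L^4(p)$.
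\end{remark}

\begin{remark}
For $d\ge2$, uniqueness fails without a restriction such as the gradient form. For any $\eta\in C_c^\infty$, one may add $p^{-1}(\partial_2\eta,-\partial_1\eta,0,\dots,0)$ to $u$ without affecting \eqref{eqn-u} or square integrability. This freedom is well known \cite{AS}.
\end{remark}

\section{Conclusion}

An admissible input of finite cost that misses the posterior can be improved by moving mass along a single segment, whenever $f$ is convex and not affine near $1$. This proves the invariance theorem of \cite{L}, and shows that the minimizers themselves are independent of $f$. Under the assumptions of Theorem \ref{thm-Ku}, the equations for the gain and the drift are the first two Taylor coefficients of one change of variables.

\begin{thebibliography}{99}
\bibitem{AS} E. Abedi and S. C. Surace, ``Gauge freedom within the class of linear feedback particle filters,'' arXiv:1903.06689, 2019.
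\bibitem{EM} T. A. El Moselhy and Y. M. Marzouk, ``Bayesian inference with optimal maps,'' \emph{J. Comput. Phys.}, vol. 231, pp. 7815--7850, 2012.
\bibitem{E} L. C. Evans, \emph{Partial Differential Equations}, 2nd ed. American Mathematical Society, 2010.
\bibitem{G} Y. Gao, Y. Jiao, Y. Wang, Y. Wang, C. Yang and S. Zhang, ``Deep generative learning via variational gradient flow,'' arXiv:1901.08469, 2019.
\bibitem{JKO} R. Jordan, D. Kinderlehrer and F. Otto, ``The variational formulation of the Fokker--Planck equation,'' \emph{SIAM J. Math. Anal.}, vol. 29, pp. 1--17, 1998.
\bibitem{K} H. J. Kushner, ``On the differential equations satisfied by conditional probability densities of Markov processes, with applications,'' \emph{J. SIAM Control Ser. A}, vol. 2, pp. 106--119, 1964.
\bibitem{LMMR} R. S. Laugesen, P. G. Mehta, S. P. Meyn and M. Raginsky, ``Poisson's equation in nonlinear filtering,'' \emph{SIAM J. Control Optim.}, vol. 53, pp. 501--525, 2015.
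\bibitem{L} X. Luo, ``Multivariate feedback particle filter via f-divergence and the well-posedness of its admissible control input,'' arXiv:1902.08745, 2019.
\bibitem{ML} H. Miao and X. Luo, ``Multivariate feedback particle filter rederived from the splitting-up scheme,'' \emph{East Asian J. Appl. Math.}, vol. 14, pp. 314--341, 2024.
\bibitem{Mo} J. Moser, ``On the volume elements on a manifold,'' \emph{Trans. Amer. Math. Soc.}, vol. 120, pp. 286--294, 1965.
\bibitem{TH} A. Taghvaei and B. Hosseini, ``An optimal transport formulation of Bayes' law for nonlinear filtering algorithms,'' arXiv:2203.11869, 2022.
\bibitem{TM} A. Taghvaei and P. G. Mehta, ``A survey of feedback particle filter and related controlled interacting particle systems (CIPS),'' arXiv:2301.00935, 2023.
\bibitem{YLMM} T. Yang, R. S. Laugesen, P. G. Mehta and S. P. Meyn, ``Multivariable feedback particle filter,'' \emph{Automatica}, vol. 71, pp. 10--23, 2016.
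\bibitem{YMM} T. Yang, P. G. Mehta and S. P. Meyn, ``Feedback particle filter,'' \emph{IEEE Trans. Automat. Control}, vol. 58, pp. 2465--2480, 2013.
\end{thebibliography}

\end{document}
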